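# Non-parametric Bayesian inference for planar Poisson point processes on arbitrarily fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the intensity function of a Poisson point process on the unit square from $n$ independent realisations. The intensity is taken constant on each of $N^2$ bins. Its logarithm is given Besag's intrinsic autoregression prior, with a fixed hyperprior on the precision. As $N\to\infty$, this prior has no limit among functions. We prove that the posterior mean nevertheless attains the minimax $L_1$-rate $n^{-h/(2h+2)}$ for every regularity $0<h\le1$. It does so adaptively, without logarithmic factors, and uniformly over all $N\ge n^{1/(2h+2)}$.

This does not follow from posterior contraction. For a non-constant Lipschitz intensity and a fine grid, we show that the exact contraction rate is $\min\{1,n^{-1/4}\sqrt{\log N}\}$. On the finest grids the posterior draws become singular to the truth, while their average remains rate-optimal.

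The plane is the last dimension in which the grid can be refined freely. In dimension three and higher, no choice of the precision, even a data-dependent one, makes the posterior mean consistent uniformly in $N$.

## 1 Introduction

A common way to estimate a Poisson intensity is to count points in bins and let a Markov prior share information between neighbouring bins. The number of bins is meant to be a numerical setting, with the amount of smoothing learned through one continuous hyperparameter. This paper examines when that division of labour is justified for spatial data.

### 1.1 Setting

We observe independent copies $X^{(n)}=(X_1,\dots,X_n)$ of a Poisson point process on $[0,1]^d$ with intensity function $\lambda_0$. The cube is divided into $N^d$ congruent cubic bins $B_k$, with $N\ge2$. Our main interest is in $d=2$, and in guarantees that hold however large $N$ is compared with $n$.

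### 1.2 Literature overview

On an interval, Gugushvili et al. (2018) linked the bin heights by a gamma Markov chain and put a prior on its smoothing parameter. Their simulations showed little sensitivity to the number of bins. They remarked that the interplay between that number and the smoothing parameter is hard to quantify. They also named frequentist asymptotics and a multi-dimensional version as open directions.

The logarithm of their chain is a random walk. Its steps have density proportional to $\cosh(u/2)^{-2a}$ and are nearly Gaussian for large $a$. On a planar grid, the gamma field has an intractable normalising constant (Dikmen and Cemgil, 2010), which obstructs updating $a$. Its Gaussian counterpart has no such difficulty. That counterpart is the intrinsic autoregression of Besag et al. (1991), a standard prior for spatial counts (Rue and Held, 2005), and it is the prior we study.

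There are reasons to distrust this prior on fine grids. It converges to the de Wijs process, or Gaussian free field, which is not a function (Besag and Mondal, 2005). The exponential of that field is a singular random measure, known as Gaussian multiplicative chaos (Kahane, 1985; Berestycki and Powell, 2024). Discretisation results for continuous fields, such as Waagepetersen (2004), therefore do not apply. Practical effects of grid resolution on intrinsic priors are discussed by Sørbye et al. (2019).

Contraction rates for Poisson intensities were obtained by Belitser et al. (2015), Kirichenko and van Zanten (2015), Giordano et al. (2023) and Dolera et al. (2026), all for priors on functions. For regression and classification on graphs, Kirichenko and van Zanten (2017) treat precision matrices given by a power of the Laplacian strictly larger than $d/2$. This just excludes the planar intrinsic autoregression.

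The closest result for the first power is that of Green et al. (2021). They prove that Laplacian-penalised least squares is minimax over first-order Sobolev balls for $d\le3$. Their estimator is linear and deterministically tuned, and their graph has one vertex per observation. They regard this discretisation as essential, since the continuum regression problem is ill-posed for $d\ge2$.

### 1.3 Our contribution

We show that in the plane no upper limit on the number of bins is needed. With a fixed gamma hyperprior, for example, the posterior mean is adaptively minimax uniformly in $N$ (Theorem 1). We then find the exact contraction rate of the whole posterior at non-constant intensities of regularity one. It deteriorates with $N$ until consistency is lost (Theorem 2). Finally, we show that for $d\ge3$ the analogue of Theorem 1 fails for every way of choosing the precision (Theorem 3).

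A good point estimator with a poor posterior is familiar from the lasso, where the estimator is the posterior mode (Castillo et al., 2015). Here it is the posterior mean in a non-linear hierarchical model. Such means are usually analysed through posterior contraction, as in Ghosal et al. (2000), and Theorem 2 closes that route. We use two other estimates. One is a lower bound on the marginal likelihood, in which two terms that diverge with $N$ cancel. The other is a finite-sample inequality comparing the posterior mean of the intensity with that of its logarithm.

Several tools are borrowed. Shifting the field by a Green function is standard in Liouville field theory (David et al., 2016). Lacoin et al. (2022) study the semiclassical limit of that theory with a fixed number of insertions, which correspond to our data points. Cancellation of divergences within a variational bound appears in Barashkov and Gubinelli (2020). We build tests from concentration inequalities, as in Giné and Nickl (2011), and use upper bounds on prior mass, as in Castillo (2008). Our lower bound on the posterior variance is of the type introduced by Mermin and Wagner (1966).

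### 1.4 Structure of the paper

Section 2 describes the procedure and gives its asymptotics in the plane. Section 3 treats higher dimensions, and Section 4 is a discussion. All proofs are in Appendix A.

### 1.5 Notation

Unspecified integrals, the norms $\|\cdot\|_k$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]^d$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $n$ and $N$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,C$ may change from line to line. The symbols $\mathbb P$ and $\mathbb E$ refer to the true law of the data. The gamma distribution with shape $\alpha$ and rate $\beta$ is $\operatorname G(\alpha,\beta)$. We set $\rho_0=\int\lambda_0$ and $p_0=\lambda_0/\rho_0$.

Let $\mathcal F_N$ be the space of functions $f$ that take a constant value $f_k$ on each bin $B_k$. On this space define
$$
\mathcal E(f,\varphi)=\sum_{k\sim l}(f_k-f_l)(\varphi_k-\varphi_l),\qquad \mathcal E(f)=\mathcal E(f,f).
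$$
The sum runs over unordered pairs of bins with a common face.

## 2 Intrinsic autoregression prior

### 2.1 Likelihood

Pool the observed points as $Y_1,\dots,Y_m$, and let $H_k$ be the number of them in $B_k$. The histogram $\hat f\in\mathcal F_N$ equals $N^dH_k/m$ on $B_k$. We parametrise a positive intensity in $\mathcal F_N$ as
$$
\lambda=\rho\,p_\theta,\qquad p_\theta=\frac{e^\theta}{Z(\theta)},\qquad Z(\theta)=\int e^\theta,
$$
with $\rho>0$, $\theta\in\mathcal F_N$ and $\int\theta=0$. The likelihood is proportional to
$$
\rho^me^{-n\rho}\prod_{i=1}^mp_\theta(Y_i).\tag{1}
$$

### 2.2 Prior

**Assumption 1.** Under the prior $\Pi_N$, the total mass $\rho\sim\operatorname G(\alpha,\beta)$ is independent of $(\theta,\tau)$. The precision $\tau>0$ has law $\pi$. Given $\tau$, the field $\theta$ has the Gaussian law $\mu_\tau$ with density proportional to $\exp(-\tau\mathcal E(\theta)/2)$ on $\{\theta\in\mathcal F_N:\int\theta=0\}$.

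The customary flat prior on the intercept of $\log\lambda$ corresponds to the limit $\alpha=\beta=0$.

**Assumption 2.** The hyperprior $\pi$ depends on neither $n$ nor $N$. For some $C>0$ and all large $t$, it satisfies $\pi([t,2t])\ge e^{-Ct}$.

Every gamma distribution qualifies. This is the conditionally conjugate choice.

### 2.3 Posterior

Write $P_\tau$ for the posterior law of $\theta$ given $\tau$, and $E_\tau$ for its expectation. Set $\bar\theta_\tau=E_\tau\theta$ and $\bar p_\tau=E_\tau p_\theta$.

**Lemma 1.** *The following hold in every dimension.*

*(i) A posteriori, $\rho\sim\operatorname G(\alpha+m,\beta+n)$, independently of $(\theta,\tau)$.*

*(ii) For all $\varphi\in\mathcal F_N$, we have $\tau\mathcal E(\bar\theta_\tau,\varphi)=m\langle\hat f-\bar p_\tau,\varphi\rangle$.*

*(iii) The law $P_\tau$ is log-concave. Every linear functional $F$ of $\theta$ satisfies*
$$
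E_\tau\exp(F-E_\tau F)\le\exp\big(\tfrac12\operatorname{Var}_{\mu_\tau}F\big).
$$

The posterior mean of $\lambda$ is thus
$$
\hat\lambda=\hat\rho\,\bar p,\qquad \hat\rho=\frac{\alpha+m}{\beta+n},\qquad \bar p=\int\bar p_\tau\,\Pi_N(d\tau\mid X^{(n)}).
$$

For the rest of this section, $d=2$. Let $g(x)/\tau$ be the variance of $\theta(x)$ under $\mu_\tau$, and define the probability density
$$
q_\tau=\frac{\exp(\bar\theta_\tau+g/(2\tau))}{z_\tau},\qquad z_\tau=\int\exp\big(\bar\theta_\tau+g/(2\tau)\big).
$$
Although $g$ grows like $\log N$, the errors in the next lemma do not involve $N$.

**Lemma 2.** *There are absolute constants $\tau_0,C$ with the following property. For all $N$, all data with $m\ge2$ and all $\tau\ge\tau_0$, there is a function $r\ge0$ with $\int r\le Cm^{-3}$ such that*
$$
\log\bar p_\tau\ge\log q_\tau-\frac{C\log m}{\tau}-r.
$$

A one-sided bound will suffice, because $\bar p_\tau$ and $q_\tau$ both integrate to one.

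### 2.4 Bayesian asymptotics

Extend $\lambda_0$ to $\mathbb R^2$ by repeated reflection in the sides of the square.

**Assumption 3.** For some $L\ge1$ and $0<h\le1$, we have $L^{-1}\le\lambda_0\le L$ and
$$
\int_{[0,2]^2}|\lambda_0(x+u)-\lambda_0(x)|^2\,dx\le L^2|u|^{2h},\qquad u\in\mathbb R^2.
$$

The last condition holds for $h$-Hölder functions. It holds with $h=1$ for functions in the Sobolev space $H^1$. It holds with $h=1/2$ for bounded functions of bounded variation, which may jump along curves.

**Theorem 1.** *Let $d=2$ and let Assumptions 1–3 hold. There is a constant $C$, depending only on $h,L,\alpha,\beta$ and $\pi$, such that for all $n$,*
$$
\sup_{N\ge n^{1/(2h+2)}}\mathbb E\|\hat\lambda-\lambda_0\|_1\le C\,n^{-h/(2h+2)}.
$$

This is the classical minimax rate for $h$-Hölder functions of two variables; cf. Kutoyants (1998). The prior does not depend on $h$. The lower limit on $N$ only ensures that the binning error $N^{-h}$ does not exceed the rate.

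The posterior distribution as a whole behaves differently.

**Theorem 2.** *Let $d=2$, let Assumptions 1–3 hold with $h=1$, and suppose that $\lambda_0$ is not almost everywhere constant. Let $N=N_n\ge n^\gamma$ for some $\gamma>1/4$, and set*
$$
\delta_n=\min\{1,\;n^{-1/4}\sqrt{\log N}\}.
$$
*Then, for every $M_n\to\infty$:*

*(i) $\mathbb E\,\Pi_N(\sqrt n/M_n\le\tau\le M_n\sqrt n\mid X^{(n)})\to1$.*

*(ii) $\mathbb E\,\Pi_N(\delta_n/M_n\le\|\lambda-\lambda_0\|_1\le M_n\delta_n\mid X^{(n)})\to1$.*

*(iii) If $(\log N)/\sqrt n\to\infty$, then $\mathbb E\,\Pi_N\big(\int\min(\lambda,\lambda_0)>u\mid X^{(n)}\big)\to0$ for every $u>0$.*

By (i), the order of the precision selected by the data does not depend on the grid. Each refinement therefore adds fine-scale fluctuations, which accounts for (ii). In the regime of (iii), a typical draw and the truth have asymptotically no mass in common. Theorem 1 still applies to the average of these draws.

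### 2.5 Bin number selection

For point estimation in the plane, any grid with $N^2\ge n$ is rate-optimal for all $h\in(0,1]$ at once. The spread of the posterior at the level of single bins does depend on the grid. If $N\ge\sqrt n$ is polynomial in $n$, the contraction rate in Theorem 2 exceeds the minimax rate by exactly a factor of order $\sqrt{\log n}$. Draws averaged over the spatial scale $n^{-1/(2h+2)}$ contract at the minimax rate uniformly in $N$, by Lemmas 4 and 6 below.

## 3 Higher dimensions

For $d\ge3$, one might hope to restore insensitivity to the grid by rescaling the hyperprior with $N$, or by choosing $\tau$ through cross-validation. The next result rules out all such repairs.

**Theorem 3.** *Let $d\ge3$, fix $n$, and let $\lambda_0\ge0$ be integrable with $\rho_0>0$. For each $N$, let $w_N$ be any probability measure on $(0,\infty)$, possibly depending on the data and on $\lambda_0$. Set $\tilde\lambda_N=\hat\rho\int\bar p_\tau\,w_N(d\tau)$. Then, almost surely on $\{m\ge1\}$,*
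$$
\liminf_{N\to\infty}\|\tilde\lambda_N-\lambda_0\|_1\ge\tfrac12\|\lambda_0-\rho_0\|_1.
$$

The right-hand side does not depend on $n$, and it is positive unless $\lambda_0$ is constant. The proof exhibits a dichotomy. For very small $\tau$, the posterior mean puts nearly all its mass on the occupied bins. For all other $\tau$, it is flat outside vanishing neighbourhoods of those bins and of the boundary.

## 4 Discussion

For the standard first-order Markov prior, the stability in the number of bins observed on the line by Gugushvili et al. (2018) has a precise planar counterpart. It holds for the posterior mean and fails for the posterior distribution. From dimension three on, it fails for the mean as well. In particular, a prior need not have a limit on a function space for its Bayes estimator to be optimal uniformly in the discretisation.

Our proofs use the Gaussian pair potential and a regular grid. They do not cover gamma Markov random fields, irregular maps or intensities that vanish. Theorem 3 does not locate the value of $N$ at which the breakdown occurs.

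## Appendix A. Proofs of the technical results

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Part (i) follows from (1). The density of $P_\tau$ is proportional to $e^{-U}$, where
$$
U(\theta)=\tfrac\tau2\mathcal E(\theta)-m\langle\hat f,\theta\rangle+m\log Z(\theta).
$$
Neither $U$ nor $p_\theta$ changes when a constant is added to $\theta$. We may therefore translate and differentiate in any direction $\varphi\in\mathcal F_N$. We have
$$
\begin{gathered}
\partial_\varphi U=\tau\mathcal E(\theta,\varphi)-m\langle\hat f-p_\theta,\varphi\rangle,\\
\tau\mathcal E(\varphi)\le\partial^2_\varphi U\le\tau\mathcal E(\varphi)+m\langle p_\theta,\varphi^2\rangle.
\end{gathered}\tag{2}
$$
Integration by parts gives $E_\tau\partial_\varphi U=0$, which is (ii).

By Brascamp and Lieb (1976), reweighting a Gaussian law by a log-concave function does not increase the variance of any linear functional. By (2), this applies to each law proportional to $e^{tF}dP_\tau$. The second derivative of $t\mapsto\log E_\tau e^{tF}$ is thus at most $\operatorname{Var}_{\mu_\tau}F$, which gives (iii). ∎

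Until Subsection A.4, $d=2$. Define the operator $A$ on $\mathcal F_N$ by $(Af)_k=N^2\sum_{l\sim k}(f_k-f_l)$, so that $\langle Af,\varphi\rangle=\mathcal E(f,\varphi)$. Its orthonormal eigenfunctions and its eigenvalues are indexed by $j\in\{0,\dots,N-1\}^2$. At bin centres $x$, they are
$$
e_j(x)=u_{j_1}(x_1)u_{j_2}(x_2),\qquad a_j=4N^2\Big(\sin^2\frac{\pi j_1}{2N}+\sin^2\frac{\pi j_2}{2N}\Big),
$$
where $u_0=1$ and $u_i(t)=\sqrt2\cos(\pi it)$ for $i\ge1$. Thus $|e_j|\le2$ and $4|j|^2\le a_j\le\pi^2|j|^2$. Moreover, $g=\sum_{j\ne0}e_j^2/a_j$.

We identify operators with their integral kernels. For $R\ge1$, let
$$
G_R=(A+R^2)^{-1},\qquad G_R(x,y)=\sum_j\frac{e_j(x)e_j(y)}{a_j+R^2},\qquad g_R(x)=G_R(x,x).
$$
Then $R^2G_R$ is a symmetric Markov kernel. It gives the position of the random walk with generator $-A$ at an independent exponential time of rate $R^2$.

Write $\bar g=\int g$ and $\bar g_R=\int g_R$. Let
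$$
\omega(x)=1-\log\operatorname{dist}(x,\partial[0,1]^2).
$$
Note that $\omega\ge1$ and $\int e^{\omega/2}<\infty$.

**Lemma 3.** *The following hold with absolute constants, for all $N\ge2$ and $R\ge1$.*

*(i) We have $\int G_R(x,y)^2dy\le CR^{-2}$. For some $s_0>0$ and all $0\le s\le s_0$,*
$$
\int\big(e^{sG_R(x,y)}-1-sG_R(x,y)\big)dy\le Cs^2R^{-2}.
$$

*(ii) We have $g\le C\log N$ and $g-g_R\le C\log(eR)$.*

*(iii) We have $|g-\bar g|+|g_R-\bar g_R|\le C\omega$.*

**Proof.** (i) Let $k\ge2$ and $k'=k/(k-1)$. Riesz–Thorin interpolation gives $\|\sum_jc_je_j\|_k\le2\|c\|_{\ell^{k'}}$. Splitting the sum at $|j|=R$ gives $\sum_j(a_j+R^2)^{-k'}\le CkR^{2-2k'}$. Hence
$$
\int G_R(x,y)^kdy\le(Ck)^kR^{-2}.
$$
Now sum the exponential series, using $k^k\le e^kk!$.

(ii) We have $g\le4\sum_{j\ne0}a_j^{-1}$ and $g-g_R\le4\sum_{j\ne0}R^2/\{a_j(a_j+R^2)\}$. Both claims follow from $a_j\ge4|j|^2$.

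(iii) Let $x$ be a bin centre at distance $\delta$ from the boundary, and allow $R=0$. For $i\ge1$ we have $u_i(t)^2=1+\cos(2\pi it)$. The partial sums of $\cos(2\pi ix_1)$ are bounded by $1/(2\delta)$, and $a_j$ increases in $j_1$. Summing absolute values gives the first bound below, and summation by parts gives the second:
$$
\Big|\sum_{j_1\ge1}\frac{\cos(2\pi j_1x_1)}{a_j+R^2}\Big|\le C\min\Big\{\frac1{1+j_2},\frac1{\delta(1+j_2)^2}\Big\}.
$$
The sum of the right-hand side over $j_2$ is at most $C\log(e/\delta)$. So replacing $u_{j_1}^2$ by 1, and then $u_{j_2}^2$ by 1, changes the series for $g_R$ or $g$ by at most $C\log(e/\delta)$. The resulting series is $\bar g_R$ or $\bar g$. Finally, $\log(e/\delta)\le2\omega$ throughout the bin. ∎

**Proof of Lemma 2.** We omit the subscript $\tau$ on $\bar\theta,\bar p,q$ and $z$. Lemma 1(iii) gives $E_\tau Z(\theta)\le z$. By Jensen's inequality,
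$$
E_\tau\log p_\theta(x)\ge\bar\theta(x)-\log z=\log q(x)-\frac{g(x)}{2\tau}.\tag{3}
$$

Translating the variable of integration by $\varphi\in\mathcal F_N$ gives
$$
\bar p(x)=E_\tau\exp\{\log p_{\theta+\varphi}(x)-U(\theta+\varphi)+U(\theta)\}.
$$
The exponent equals
$$
\log p_\theta(x)+\varphi(x)-\tfrac\tau2\mathcal E(\varphi)+m\langle\hat f,\varphi\rangle-\tau\mathcal E(\theta,\varphi)-(m+1)\log\langle p_\theta,e^\varphi\rangle.
$$
Apply Jensen's inequality, Lemma 1(ii) and $\log t\le t-1$ to obtain
$$
\begin{aligned}
\log\bar p(x)\ge{}&E_\tau\log p_\theta(x)+\varphi(x)-\tfrac\tau2\mathcal E(\varphi)\\
&+m\langle\bar p,\varphi\rangle-(m+1)\langle\bar p,e^\varphi-1\rangle.
\end{aligned}\tag{4}
$$

Take $\varphi=G_R(x,\cdot)/\tau\ge0$ with $R=m^2$. Since $\mathcal E(G_R(x,\cdot))\le g_R(x)$, we have $\varphi(x)-\tau\mathcal E(\varphi)/2\ge g_R(x)/(2\tau)$. Then (3), (4) and Lemma 3(ii) give the claimed inequality with
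$$
r(x)=(m+1)\int\bar p(y)\big(e^{G_R(x,y)/\tau}-1\big)dy.
$$
For $\tau\ge1/s_0$, integrate first over $x$ and use Lemma 3(i) together with $\int G_R(x,y)dx=R^{-2}$. This gives $\int r\le CmR^{-2}=Cm^{-3}$. ∎

### A.2 Proof of Theorem 1

We may assume that $n$ is large. The event $m\notin[n\rho_0/2,2n\rho_0]$ has probability $O(1/n)$, so we condition on a value of $m$ in this range. Then $Y_1,\dots,Y_m$ are independent with density $p_0$. All bounds below are uniform in $m$ and in $N\ge K$, where
$$
K=n^{1/(2h+2)},\qquad\varepsilon=K/\sqrt m\asymp K^{-h}.
$$
Let $f_0\in\mathcal F_N$ consist of the bin averages of $p_0$. Only bin counts matter, so we may treat the $Y_i$ as drawn from $f_0$. Set
$$
S=K^2G_K,\qquad\theta_0=\log f_0,\qquad b=S\theta_0-\theta_0,\qquad D=\hat f-f_0,\qquad\xi=SD.
$$
From the definition of $S$, Lemma 3(i) and the Cauchy–Schwarz inequality,
$$
AS=K^2(I-S),\qquad\int S(x,y)^2dy\le CK^2,\qquad S^2(x,y)\le CK^2.\tag{5}
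$$
Here $S^2$ is the square of the operator $S$.

**Lemma 4.** *(i) We have*
$$
\|f_0-p_0\|_2+\|Sf_0-f_0\|_2+\|b\|_2\lesssim\varepsilon,\qquad\|b\|_\infty\lesssim1,\qquad\mathcal E(S\theta_0)\lesssim K^2\varepsilon^2.
$$

*(ii) For fixed $C'\ge1$ and $k\ge1$, the function $\eta=C'(|\xi|+\varepsilon^2\omega)$ satisfies $\mathbb E\int\eta^ke^\eta\lesssim\varepsilon^k$.*

*(iii) We have $\mathbb P(\|S\xi\|_\infty>1)\lesssim\varepsilon$.*

**Proof.** (i) By Assumption 3,
$$
\|f_0-p_0\|_2^2=\frac{N^2}2\sum_k\iint_{B_k\times B_k}(p_0(x)-p_0(y))^2\,dx\,dy\lesssim N^{-2h}.
$$
For shifts $u\in N^{-1}\mathbb Z^2$, the reflected extensions of $f_0$ and $\theta_0$ inherit the bound in Assumption 3, up to a constant. This follows from Jensen's inequality and the lower bound on $f_0$.

The walk generated by $-A$ is the image under reflection of a free lattice walk. The displacement $u$ of the free walk at an exponential time of rate $K^2$ has $E|u|^2=4/K^2$. For $f\in\{f_0,\theta_0\}$, it follows that
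$$
\langle f,(I-S)f\rangle=\tfrac12E\int(f(x+u)-f(x))^2dx\lesssim K^{-2h}.
$$
Since $0\le S\le I$ as an operator, this quantity dominates both $\|f-Sf\|_2^2$ and $K^{-2}\mathcal E(Sf)$. The bound on $\|b\|_\infty$ holds because $\theta_0$ is bounded.

(ii) For $t=\pm1/\varepsilon$ we have $|t|S/m=\varepsilon G_K$. By independence and Lemma 3(i),
$$
\log\mathbb Ee^{t\xi(x)}\le m\int f_0(y)\big(e^{\varepsilon G_K(x,y)}-1-\varepsilon G_K(x,y)\big)dy\le Cm\varepsilon^2K^{-2}=C.
$$
Hence $\mathbb E\int\exp(\eta/(C'\varepsilon))\le C$, which implies the claim.

(iii) By Jensen's inequality and (5), $|S\xi|^k\le S|\xi|^k\le CK\|\xi\|_{2k}^k$. The probability is therefore $\lesssim K^2\varepsilon^{2k}$. Take $k\ge1+1/h$. ∎

The next lemma takes the place of the usual prior mass condition.

**Lemma 5.** *There are a constant $C_0$ and an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\lesssim\varepsilon$, on which*
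$$
\int\prod_{i=1}^m\frac{p_\theta(Y_i)}{f_0(Y_i)}\,d\Pi_N\ge e^{-C_0K^2}.
$$

**Proof.** Let $\tau\in[\varepsilon^{-2},2\varepsilon^{-2}]$, and put $\kappa=m/(\tau K^2)\in[1/2,1]$. Let $\mathcal L_\tau$ be the integral in the statement with $\mu_\tau$ in place of $\Pi_N$. For any law $Q$, Jensen's inequality gives
$$
\log\mathcal L_\tau\ge mE_Q\langle\hat f,\log p_\theta-\theta_0\rangle-\operatorname{KL}(Q\,\|\,\mu_\tau),
$$
where KL is the Kullback–Leibler divergence. Put $v=S\theta_0+\kappa\xi$, and take for $Q$ the data-dependent law of
$$
v-\int v+\tau^{-1/2}\sum_{j\ne0}(a_j+K^2)^{-1/2}\zeta_je_j,
$$
where the $\zeta_j$ are independent standard normal variables.

*The likelihood term.* Under $Q$, the variance of $\theta(x)$ is at most $g_K(x)/\tau$. Put $w=b+\kappa\xi+(g_K-\bar g_K)/(2\tau)$. Jensen's inequality and $\log t\le t-1$ give
$$
\begin{aligned}
mE_Q\langle\hat f,\log p_\theta-\theta_0\rangle
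&\ge m\langle\hat f,b+\kappa\xi\rangle-\frac{m\bar g_K}{2\tau}-m\log\langle f_0,e^w\rangle\\
&\ge m\langle D,b\rangle+\kappa m\langle D,\xi\rangle-\frac{\kappa K^2}2\langle f_0,g_K\rangle-m\langle f_0,e^w-1-w\rangle.
\end{aligned}
$$

*The divergence.* We have
$$
\operatorname{KL}(Q\,\|\,\mu_\tau)=\frac\tau2\mathcal E(v)+\frac12\sum_{j\ne0}\Big\{\log\Big(1+\frac{K^2}{a_j}\Big)-\frac{K^2}{a_j+K^2}\Big\}.
$$
Each summand is at most $\min\{\log(1+K^2/a_j),K^4/a_j^2\}$, so the sum is $O(K^2)$. By (5), $\mathcal E(S\theta_0,\xi)=-K^2\langle b,\xi\rangle$ and $\mathcal E(\xi)\le K^2\langle D,\xi\rangle$. Lemma 4(i) then yields
$$
\frac\tau2\mathcal E(v)\le CK^2+m\|b\|_2\|\xi\|_2+\frac{\kappa m}2\langle D,\xi\rangle.
$$

*Combining the two.* By Lemma 3(iii), $|w|\le|b|+\eta$, with $\eta$ as in Lemma 4(ii) for a suitable $C'$. Since $b$ is bounded, $e^w-1-w\lesssim b^2+\eta^2+\eta^4e^\eta$. We conclude that
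$$
\begin{aligned}
\log\mathcal L_\tau\ge{}&\frac\kappa2\big\{m\langle D,SD\rangle-K^2\langle f_0,g_K\rangle\big\}+m\langle D,b\rangle\\
&-Cm\langle D,S^2D\rangle-Cm\int\eta^4e^\eta-CK^2.
\end{aligned}\tag{6}
$$
Both terms in the braces diverge as $N\to\infty$. We now show that they cancel.

For $T\in\{S,S^2\}$, let $\tilde T(x,y)=T(x,y)-Tf_0(x)-Tf_0(y)+\langle f_0,Tf_0\rangle$. Then $m\langle D,TD\rangle=m^{-1}\sum_{i,l}\tilde T(Y_i,Y_l)$. Its expectation is $\int f_0(x)T(x,x)dx+O(1)$. This equals $K^2\langle f_0,g_K\rangle+O(1)$ for $T=S$, and it is $O(K^2)$ for $T=S^2$. Separating diagonal from off-diagonal terms gives
$$
\operatorname{Var}(m\langle D,TD\rangle)\le\frac2m\operatorname{Var}\tilde T(Y_1,Y_1)+4\mathbb E\,T(Y_1,Y_2)^2\lesssim\frac{K^4}m+K^2\lesssim K^2.
$$
Here we used (5), and Lemma 3(iii) for the diagonal of $S$.

Further, $m\langle D,b\rangle$ is centred with variance $O(K^2)$, and $\mathbb P(\int\eta^4e^\eta>\varepsilon^2)\lesssim\varepsilon^2$. By Chebyshev's inequality, the right-hand side of (6) is at least $-CK^2$ outside an event of probability $O(K^{-2}+\varepsilon^2)=O(\varepsilon)$. This event does not depend on $\tau$. Integrate over $\tau$, using Assumption 2 and $\varepsilon^{-2}\lesssim K^2$. ∎

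Let $F\ge0$ be a function of $\theta$, $\tau$ and the bin counts. Bayes' formula and Fubini's theorem now give
$$
\mathbb E\big[\mathbf 1_{\mathcal A}\,E_{\Pi_N}(F\mid X^{(n)})\big]\le e^{C_0K^2}\int\mathbb E_{p_\theta}F\,d\Pi_N,\tag{7}
$$
where $\mathbb E_p$ refers to $m$ independent points with density $p$.

**Lemma 6.** *There are constants $M,c_1>0$ such that*
$$
\mathbb E\,\Pi_N\big(\|S(p_\theta-f_0)\|_1>M\varepsilon\mid X^{(n)}\big)+\mathbb E\,\Pi_N\big(\tau<c_1\varepsilon^{-2}\mid X^{(n)}\big)\lesssim\varepsilon.
$$

**Proof.** Let $T\ge0$ be a kernel, constant on pairs of bins, with $\int T(x,y)dx\le1$ and $\int T(x,y)^2dx\le CK^2$. For every density $p\in\mathcal F_N$, a variance bound gives $\mathbb E_p\|T(\hat f-p)\|_1\le C\varepsilon$. Moving one point changes this norm by at most $2/m$. For large $M$, the bounded differences inequality therefore gives
$$
\mathbb P_p\big(\|T(\hat f-p)\|_1>M\varepsilon/2\big)\le e^{-(M/2-C)^2K^2/2}\le e^{-(C_0+1)K^2}.
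$$
Use this once with $p=f_0$, and once in (7) with $p=p_\theta$. The triangle inequality yields
$$
\mathbb E\,\Pi_N\big(\|T(p_\theta-f_0)\|_1>M\varepsilon\mid X^{(n)}\big)\lesssim\varepsilon.\tag{8}
$$
The choice $T=S$ proves the first claim.

For the second claim, form blocks of $\ell\times\ell$ bins, where $\ell=\lfloor N/K\rfloor$, and discard incomplete blocks. Each block has area between $1/(4K^2)$ and $1/K^2$. Let $T$ average over each block and vanish elsewhere. Then (8) applies to $T$.

Choose $J\asymp K^2$ disjoint groups of $5\times5$ blocks. In group $i$, let $Q_i$ be the central block and $Q_i'$ a corner block. Put $\varphi_i=(1-\operatorname{dist}(\cdot,Q_i)/\ell)_+$, with the supremum distance counted in bins. Then $\mathcal E(\varphi_i)\le C$, and $\mathcal E(\varphi_i,\varphi_l)=0$ for $i\ne l$.

Under $\mu_\tau$, the variables $t_i=\mathcal E(\theta,\varphi_i)/\mathcal E(\varphi_i)$ are thus independent and Gaussian, with variances at least $c/\tau$. They are also independent of $\theta^\circ=\theta-\sum_it_i(\varphi_i-\int\varphi_i)$. Moreover,
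$$
\log\frac{\int_{Q_i}p_\theta}{\int_{Q_i'}p_\theta}=t_i+\text{a function of }\theta^\circ.
$$

Suppose that $\|T(p_\theta-f_0)\|_1\le M\varepsilon$. For at least $J/2$ indices $i$, the masses given to $Q_i$ and $Q_i'$ by $p_\theta$ differ from those given by $f_0$ by at most $2M\varepsilon/J$. For these indices, the log-ratio lies within $CM\varepsilon$ of its value at $f_0$. Conditioning on $\theta^\circ$, we obtain
$$
\mu_\tau\big(\|T(p_\theta-f_0)\|_1\le M\varepsilon\big)\le2^J(CM\varepsilon\sqrt\tau)^{J/2}\le e^{-(C_0+1)K^2}
$$
for all $\tau<c_1\varepsilon^{-2}$, provided $c_1$ is small enough. Combine this with (7) and (8). ∎

It remains to remove the smoothing by $S$. This is possible for the conditional means. Put $\Delta_\tau=\|S(\bar p_\tau-f_0)\|_1$.

**Lemma 7.** *There is a statistic $V\ge\|\xi\|_1$ with $\mathbb EV\lesssim\varepsilon$ and the following property. On the event $\|S\xi\|_\infty\le1$, for all $\tau\ge c_1\varepsilon^{-2}$,*
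$$
\|\bar p_\tau-f_0\|_1+\|q_\tau-f_0\|_1\lesssim\varepsilon+V+\Delta_\tau.
$$

**Proof.** We again omit subscripts. Let $\kappa=m/(\tau K^2)\le1/c_1$. Lemma 1(ii) reads $A\bar\theta=(m/\tau)(\hat f-\bar p)$, so by (5),
$$
(I-S)\bar\theta=\kappa S(\hat f-\bar p).\tag{9}
$$

*An upper bound on $q$.* Let $x_*$ maximise $s=S^2\bar\theta$. Then $As(x_*)\ge0$, and hence
$$
S^2\bar p(x_*)\le S^2\hat f(x_*)\le\|f_0\|_\infty+1.
$$
Jensen's inequality, Lemma 2 and Lemma 3(iii) now give
$$
C\ge(S^2\log\bar p)(x_*)\ge s(x_*)+\frac{\bar g}{2\tau}-\log z-\frac C\tau\big(S^2\omega(x_*)+\log m\big)-S^2r(x_*).
$$
By (5), $S^2r\lesssim K^2m^{-3}$ and $S^2\omega\le2\log S^2e^{\omega/2}\lesssim\log m$. Since $\log m\lesssim\tau$, it follows that $s+\bar g/(2\tau)-\log z\le C$ everywhere. Also, by (9),
$$
\bar\theta-s=\kappa(S+S^2)(\hat f-\bar p)\le\kappa(S+S^2)\hat f\le C+\kappa|\xi|.
$$
Therefore $q\le Ce^\eta$, with $\eta$ as in Lemma 4(ii) for a suitable $C'$. Set $V=\int(e^\eta-1)$. Then $V\ge\|\xi\|_1$ and $\mathbb EV\lesssim\varepsilon$.

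*Comparison of densities.* If a probability density $f$ satisfies $f\ge qe^{-u}$ for some function $u$, then
$$
\|f-q\|_1=2\int(q-f)_+\le2\int q\min(1,|u|)\lesssim\|u\|_1+V.\tag{10}
$$
By Lemma 2, this applies to $f=\bar p$ and gives
$$
\|\bar p-q\|_1\lesssim\varepsilon^2\log m+m^{-3}+V\lesssim\varepsilon+V.
$$
By Jensen's inequality, (10) also applies to $f=Sq$, with
$$
u=(I-S)\log q=\kappa S(\hat f-\bar p)+\frac{(I-S)(g-\bar g)}{2\tau}.
$$
This gives $\|Sq-q\|_1\lesssim\Delta_\tau+V+\varepsilon^2$. Finally,
$$
\|q-f_0\|_1\le\|q-Sq\|_1+\|q-\bar p\|_1+\Delta_\tau+\|Sf_0-f_0\|_1,
$$
and Lemma 4(i) completes the proof. ∎

**Proof of Theorem 1.** By convexity and Lemma 6,
$$
\mathbb E\int\Delta_\tau\,\Pi_N(d\tau\mid X^{(n)})\lesssim\varepsilon.\tag{11}
$$
Integrate Lemma 7 over the posterior of $\tau$. Where $\tau<c_1\varepsilon^{-2}$ or $\|S\xi\|_\infty>1$, bound the $L_1$-distance by 2 and use Lemmas 6 and 4(iii). Together with Lemma 4(i), this gives $\mathbb E\|\bar p-p_0\|_1\lesssim\varepsilon$.

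Now remove the conditioning on $m$. We have
$$
\|\hat\lambda-\lambda_0\|_1\le|\hat\rho-\rho_0|+\rho_0\|\bar p-p_0\|_1,
$$
and $\mathbb E|\hat\rho-\rho_0|\lesssim n^{-1/2}$. The theorem follows. ∎

### A.3 Proof of Theorem 2

We keep the preceding notation. Now $K^2\asymp\varepsilon^{-2}\asymp\sqrt n$. Stochastic orders refer to the joint law of the data and a draw from the posterior. By Lemma 6, we may assume that $\tau\ge c_1\varepsilon^{-2}$. By Lemma 7 and (11),
$$
\|q_\tau-p_0\|_1+\|S(\hat f-\bar p_\tau)\|_1=O_P(\varepsilon).\tag{12}
$$

**Step 1: the precision.** Under $\mu_\tau$, we have $\tau\|S\theta\|_2^2=\sum_{j\ne0}w_j\zeta_j^2$, where the $\zeta_j$ are independent standard normal variables and
$$
w_j=\frac{K^4}{a_j(a_j+K^2)^2}\le\frac14,\qquad\sum_{j\ne0}w_j\lesssim\log(eK).
$$
The prior mean of $\exp(\tau\|S\theta\|_2^2)$ is thus at most $\exp(2\sum_jw_j)\le e^{K^2}$. Apply (7), then Markov's inequality and then Jensen's inequality. This gives $\tau\|S\bar\theta_\tau\|_2^2=O_P(K^2)$.

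By (9), (12) and Lemma 3(iii), $\log q_\tau-S\bar\theta_\tau$ is within $o_P(1)$ of a constant in $L_1$. By (12) and the lower bound on $p_0$, we also have $\int\min(1,|\log q_\tau-\log p_0|)=o_P(1)$. Therefore
$$
\|S\bar\theta_\tau\|_2\ge\inf_{a\in\mathbb R}\int\min(1,|\log p_0-a|)-o_P(1).
$$
The infimum is positive because $p_0$ is not constant. Hence $\tau=O_P(K^2)$, which proves (i).

**Step 2: the upper bound in (ii).** We have
$$
\|p_\theta-e^\theta/z_\tau\|_1=|1-Z(\theta)/z_\tau|\le\|e^\theta/z_\tau-q_\tau\|_1.
$$
Consequently,
$$
E_\tau\|p_\theta-q_\tau\|_1\le2\int q_\tau\,E_\tau\big|e^{\theta-\bar\theta_\tau-g/(2\tau)}-1\big|.
$$
By Lemma 1(iii) and Jensen's inequality, the second moment of the last factor is at most $e^{g/\tau}-2e^{-g/(2\tau)}+1$. Since $g\lesssim\log N$ and the distance never exceeds 2,
$$
E_\tau\|p_\theta-q_\tau\|_1\lesssim\min\{1,\sqrt{(\log N)/\tau}\}\lesssim\delta_n.
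$$
Combine this with (12) and $\rho-\rho_0=O_P(n^{-1/2})$.

**Step 3: anti-concentration.** Fix $x,y$ in different bins and put
$$
F=\theta(x)-\theta(y),\qquad\varphi=G_K(x,\cdot)-G_K(y,\cdot),\qquad v=\varphi(x)-\varphi(y).
$$
Then $\mathcal E(\varphi)\le v=g_K(x)+g_K(y)-2G_K(x,y)$. Integration by parts under $P_\tau$ gives $\operatorname{Cov}(F,\partial_\varphi U)=v$ and $\operatorname{Var}(\partial_\varphi U)=E_\tau\partial_\varphi^2U$. By the Cauchy–Schwarz inequality and (2),
$$
\operatorname{Var}_{P_\tau}F\ge\frac{v^2}{\tau v+m\langle\bar p_\tau,\varphi^2\rangle}.
$$
By Lemma 3,
$$
\iint|v-2\bar g_K|\,dx\,dy\lesssim1,\qquad\iint m\langle\bar p_\tau,\varphi^2\rangle\,dx\,dy\lesssim m/K^2\lesssim\tau.
$$
Furthermore, $\bar g_K\gtrsim\log(N/K)\gtrsim\log N$. Outside a set of pairs $(x,y)$ of measure $O(1/\log N)$, we thus have $v\ge\bar g_K$ and $m\langle\bar p_\tau,\varphi^2\rangle\le\tau\bar g_K$. For these pairs, $\operatorname{Var}_{P_\tau}F\gtrsim(\log N)/\tau$.

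The law of $F$ is log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). For any intervals $I_{xy}$ of length $s$, it follows that
$$
\iint P_\tau\big(\theta(x)-\theta(y)\in I_{xy}\big)\,dx\,dy\lesssim s\sqrt{\frac\tau{\log N}}+\frac1{\log N}.\tag{13}
$$

**Step 4: the lower bound in (ii).** Suppose that $\|\lambda-\lambda_0\|_1\le\delta_n/M_n$, and put $\delta=2\delta_n/(\rho_0M_n)$. Then $\|p_\theta-f_0\|_1\le\|p_\theta-p_0\|_1\le\delta$. On a set of area at least $1/2$, we then have $|p_\theta-f_0|\le2\delta$, and so $|\log p_\theta-\theta_0|\le C\delta$. Hence $\theta(x)-\theta(y)$ is within $2C\delta$ of $\theta_0(x)-\theta_0(y)$ on a set of pairs of measure at least $1/4$. By (13) and Markov's inequality, this has $P_\tau$-probability at most
$$
C\delta\sqrt{\tau/\log N}+C/\log N.
$$
By Step 1, this bound is $o_P(1)$.

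**Step 5: singularity.** Suppose that $\int\min(p_\theta,1)\ge u$, where $0<u\le1$. Then $\{u/4\le p_\theta\le4/u\}$ has area at least $u/2$. So $|\theta(x)-\theta(y)|\le2\log(4/u)$ on a set of pairs of measure at least $u^2/4$. If $(\log N)/\sqrt n\to\infty$, then (13) and Step 1 show that this has $P_\tau$-probability $o_P(1)$. Since $\min(\lambda,\lambda_0)\le\max(\rho,L)\min(p_\theta,1)$, part (iii) follows. ∎

### A.4 Proof of Theorem 3

Fix data consisting of $m\ge1$ distinct points. Constants may now depend on $m$ and $d$, and limits are taken as $N\to\infty$. For large $N$, the points occupy distinct and non-adjacent bins. Distances between bins are graph distances.

Let $\ell=\lceil(\log N)^8\rceil$. Let $D_N$ be the union of the bins at distance more than $10\ell$ from all occupied bins and all boundary bins. Its volume tends to one. We shall prove that
$$
\sup_{\tau>0}\int_{D_N}(\bar p_\tau-1)_+\to0.\tag{14}
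$$
This suffices. By convexity, the same limit holds for the mixture $\tilde p=\int\bar p_\tau\,w_N(d\tau)$. Hence
$$
\|\tilde p-p_0\|_1=2\int(p_0-\tilde p)_+\ge2\int_{D_N}(p_0-1)_+-o(1)=\|p_0-1\|_1-o(1).
$$
The theorem then follows from $\rho_0\|\tilde p-p_0\|_1\le2\|\tilde\lambda_N-\lambda_0\|_1$.

**A decomposition of the prior.** Let $\mathsf L$ be the unnormalised Laplacian matrix of the grid. Its eigenvalues $\nu_j$, $j\in\{0,\dots,N-1\}^d$, satisfy $4|j|^2/N^2\le\nu_j\le4d$. Its unit eigenvectors are products of cosines, with entries bounded by $(2/N)^{d/2}$. Let $\Gamma$ equal $\mathsf L^{-1/2}$ on vectors with mean zero, and let it vanish on constants. Under $\mu_\tau$ we may write $\theta=\tau^{-1/2}\Gamma W$, where $W$ is a standard Gaussian vector indexed by the bins.

Expand $(1-t)^{-1/2}=\sum_{i\ge0}c_it^i$. The coefficients $c_i$ are positive and decreasing. Put
$$
\Gamma_1=(4d)^{-1/2}\sum_{i=0}^{\ell}c_i\Big(I-\frac{\mathsf L}{4d}\Big)^i,\qquad\Gamma_2=\Gamma-\Gamma_1.
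$$
The symmetric matrix $\Gamma_1$ has non-negative entries, which vanish beyond distance $\ell$. It is translation invariant at distance more than $\ell$ from the boundary bins.

For $j\ne0$, the eigenvalue of $\Gamma_2$ lies between 0 and $(1-\nu_j/(4d))^\ell\nu_j^{-1/2}$. Since $d\ge3$, the squared Euclidean norm of each row of $\Gamma_2$ is at most
$$
CN^{-d}\Big(\ell^2+\sum_{j\ne0}\frac{N^2}{|j|^2}e^{-c\ell|j|^2/N^2}\Big)\le C\ell^{-1/2}.\tag{15}
$$
The same calculation without the exponential factor shows that the rows of $\Gamma$ have bounded norm. Hence so do the rows of $\Gamma_1$.

**Case 1: $\tau\le(\log N)^{-3/2}$.** Let $t_i$ be $\theta(Y_i)$ minus the average of $\theta$ over the neighbouring bins. Let $\theta^\circ$ be obtained from $\theta$ by subtracting $t_i$ on the bin of $Y_i$, for each $i$. Under $\mu_\tau$, the $t_i$ are independent centred Gaussian variables with variances of order $1/\tau$. They are independent of $\theta^\circ$ modulo constants.

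With probability at least $1/2$, the oscillation of $\theta^\circ$ is at most $C\sqrt{(\log N)/\tau}$. Given such a $\theta^\circ$, all the values $\theta(Y_i)$ lie in $[\max\theta^\circ,\max\theta^\circ+1]$ with probability at least $(c\sqrt\tau N^{-C})^m$. In that event, $p_\theta(Y_i)\ge e^{-1}$ for all $i$. This bounds the marginal likelihood from below. Since $p_\theta\le N^d$ always, we obtain
$$
\tfrac\tau2\mathcal E(\bar\theta_\tau)\le\operatorname{KL}(P_\tau\,\|\,\mu_\tau)\le C\{\log N+\log(1/\tau)\}.
$$
The first inequality is the variational formula for the divergence, applied to the linear functional $\tau\mathcal E(\bar\theta_\tau,\cdot)$.

Let $B$ be the union of the occupied bins. Lemma 1(ii) and the Cauchy–Schwarz inequality give
$$
m\Big(1-\int_B\bar p_\tau\Big)=\tau\mathcal E(\bar\theta_\tau,\mathbf 1_B)\le C\sqrt{\tau\log N+\tau\log(1/\tau)}.
$$
The right-hand side tends to zero uniformly over this range of $\tau$. This proves (14) in Case 1.

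**Case 2: $\tau>(\log N)^{-3/2}$.** Take bins $y,y'$ in $D_N$ at distance more than $10\ell$ from each other. We claim that
$$
\bar p_\tau(y')\ge(1-o(1))\,\bar p_\tau(y),\tag{16}
$$
uniformly in $\tau,y,y'$. Integrating over $y'$ then gives $\bar p_\tau\le1+o(1)$ on $D_N$, which implies (14).

Let $P^*$ be the law of $W$ reweighted by $p_\theta(y)\prod_ip_\theta(Y_i)$, with expectation $E^*$. As in Lemma 1, each functional $w\cdot W$ is sub-Gaussian about its mean under $P^*$, with variance factor $|w|^2$. Integration by parts gives
$$
E^*W=\tau^{-1/2}\Gamma(\sigma_+-\sigma_-).
$$
Here $\sigma_+$ is the vector of bin counts of $Y_1,\dots,Y_m,y$, and $\sigma_-$ is a non-negative vector with sum $m+1$. In particular, $|E^*W|\le C\tau^{-1/2}$.

Suppose that $w\ge0$ is supported at distance more than $\ell$ from these $m+1$ points. Then $w\cdot\Gamma_1(\sigma_+-\sigma_-)\le0$, so by (15),
$$
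E^*(w\cdot W)\le C\tau^{-1/2}\ell^{-1/4}|w|.\tag{17}
$$

Obtain $W'$ from $W$ by exchanging, through translation, the coordinates in the balls of radius $3\ell$ about $y$ and $y'$. Put $\theta'=\tau^{-1/2}\Gamma W'$. We compare $\theta'$ with $\theta$ under $P^*$.

By (15), each coordinate of $\tau^{-1/2}\Gamma_2W$ and of $\tau^{-1/2}\Gamma_2W'$ has mean $O((\log N)^{-1/2})$ and variance factor $O((\log N)^{-5/2})$. By a union bound over the $N^d$ bins, both vectors tend to zero in supremum norm, in $P^*$-probability.

On the balls of radius $2\ell$ about $y$ and $y'$, the values of $\Gamma_1W'$ are those of $\Gamma_1W$, exchanged. Outside the balls of radius $4\ell$, the two vectors agree. There remain $O(\ell^d)$ bins. At each of them, $\Gamma_1W'$ has the form $w\cdot W$, where $|w|\le C$ and (17) applies. The $P^*$-probability that $\tau^{-1/2}\Gamma_1W'$ exceeds $\log N$ at one of these bins is therefore at most
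$$
C\ell^d\exp\{-c\tau(\log N)^2\}\to0.
$$

Thus, with $P^*$-probability tending to one,
$$
\begin{gathered}
\theta'(Y_i)=\theta(Y_i)+o(1),\qquad\theta'(y')=\theta(y)+o(1),\\
Z(\theta')\le(1+o(1))Z(\theta)+C\ell^dN^{1-d}.
\end{gathered}
$$
Jensen's inequality gives $Z(\theta)\ge\exp\int\theta=1$, so $Z(\theta')\le(1+o(1))Z(\theta)$ on this event. Since $W'$ and $W$ have the same prior law,
$$
\frac{\bar p_\tau(y')}{\bar p_\tau(y)}=E^*\Big[\frac{p_{\theta'}(y')}{p_\theta(y)}\prod_{i=1}^m\frac{p_{\theta'}(Y_i)}{p_\theta(Y_i)}\Big]\ge1-o(1).
$$
This proves (16), and with it the theorem. ∎

## References

Barashkov, N. and Gubinelli, M. (2020). A variational method for $\Phi^4_3$. *Duke Math. J.* 169, 3339–3415.

Belitser, E., Serra, P. and van Zanten, H. (2015). Rate-optimal Bayesian intensity smoothing for inhomogeneous Poisson processes. *J. Statist. Plann. Inference* 166, 24–35.

Berestycki, N. and Powell, E. (2024). Gaussian free field and Liouville quantum gravity. arXiv:2404.16642.

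Besag, J. and Mondal, D. (2005). First-order intrinsic autoregressions and the de Wijs process. *Biometrika* 92, 909–920.

Besag, J., York, J. and Mollié, A. (1991). Bayesian image restoration, with two applications in spatial statistics. *Ann. Inst. Statist. Math.* 43, 1–20.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 1986–2018.

David, F., Kupiainen, A., Rhodes, R. and Vargas, V. (2016). Liouville quantum gravity on the Riemann sphere. *Comm. Math. Phys.* 342, 869–907.

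Dikmen, O. and Cemgil, A. T. (2010). Gamma Markov random fields for audio source modeling. *IEEE Trans. Audio Speech Lang. Process.* 18, 589–601.

Dolera, E., Favaro, S. and Giordano, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* 39, 2883–2911.

Giordano, M., Kirichenko, A. and Rousseau, J. (2023). Nonparametric Bayesian intensity estimation for covariate-driven inhomogeneous point processes. arXiv:2312.14073.

Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

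Gugushvili, S., van der Meulen, F., Schauer, M. and Spreij, P. (2018). Fast and scalable non-parametric Bayesian inference for Poisson point processes. arXiv:1804.03616.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9, 105–150.

Kirichenko, A. and van Zanten, H. (2015). Optimality of Poisson processes intensity learning with Gaussian processes. *J. Mach. Learn. Res.* 16, 2909–2919.

Kirichenko, A. and van Zanten, H. (2017). Estimating a smooth function on a large graph by Bayesian Laplacian regularisation. *Electron. J. Stat.* 11, 891–915.

Kutoyants, Yu. A. (1998). *Statistical Inference for Spatial Poisson Processes*. Springer.

Lacoin, H., Rhodes, R. and Vargas, V. (2022). The semiclassical limit of Liouville conformal field theory. *Ann. Fac. Sci. Toulouse Math.* 31, 1031–1083.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

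Mermin, N. D. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.* 17, 1133–1136.

Rue, H. and Held, L. (2005). *Gaussian Markov Random Fields: Theory and Applications*. Chapman & Hall/CRC.

Sørbye, S. H., Illian, J. B., Simpson, D. P., Burslem, D. and Rue, H. (2019). Careful prior specification avoids incautious inference for log-Gaussian Cox point processes. *J. R. Stat. Soc. Ser. C* 68, 543–564.

Waagepetersen, R. (2004). Convergence of posteriors for discretized log Gaussian Cox processes. *Statist. Probab. Lett.* 66, 229–235.
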